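# A SHORT PROOF THAT DISCRETE GRADIENT DESCENT ON $|f|$ HAS A SECOND PHASE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f:\mathbb R^n\to\mathbb R$ be smooth, with $0$ a regular value. Cooper's theorem says that once discrete gradient descent on $L_1=|f|$ with small step size $\tau$ comes within about $\tau|\nabla f|$ of $M=f^{-1}(0)$, it behaves like gradient descent along $M$ on $K=|\nabla f|^2$. We give a short proof, with error bounds. We join the iterates by line segments and look at the points where this path meets $M$. One Taylor expansion shows that each of these points is obtained from the previous one, to leading order, by a gradient step for $K|_M$. It follows that for fixed $T$ and small $\tau$, the iterates stay within $O(\tau)$ of a gradient flow line of $K|_M$ for $T/\tau^2$ steps. The proof uses no tubular coordinates, no projection onto $M$, and no added noise.

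## 1. Introduction

In this paper, we give a short proof of the main theorem of Cooper [C18, Theorem 1]. The setting is discrete gradient descent with small step size $\tau$ on $L_1=|f|$, where $f$ is smooth and has $0$ as a regular value. Gradient flow stops when it reaches the hypersurface $M=f^{-1}(0)$. The theorem says that the discrete process, once within about $\tau|\nabla f|$ of $M$, instead enters a second phase, in which it moves along $M$ by gradient descent on $K=|\nabla f|^2$.

The iterates do not lie on $M$, so one has to decide which points of $M$ are doing the descending. Earlier arguments project the iterates onto $M$. Cooper does this with tubular coordinates and computes to leading order. That computation treats the coordinates as Euclidean and the oscillation as exactly 2-periodic, and does not estimate the resulting errors.

The closest rigorous result we know is due to Arora, Li and Panigrahi [ALP22]. They study gradient descent on $\sqrt L$, with tiny random perturbations, near a manifold of minima of any codimension. Following [LWA22], they project by the map sending a point to the limit of its gradient flow line. Their proof needs the regularity of that map, identities for its first two derivatives, and the alignment of the steps with the top eigenvector of $\nabla^2L$. For $L=f^2$ the alignment is easy, but the other ingredients remain. Related results for other step size rules use the nearest point projection [CAH26] or assume a suitable Lyapunov function [J26].

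Our observation is that no projection is needed, because the polygonal path through the iterates keeps meeting $M$ by itself. It leaves $M$, turns around at the next iterate, and comes back. The two legs of this bounce fail to be parallel by an amount governed by $(\nabla^2f)\nabla f=\frac12\nabla K$, and so the path lands one gradient step away from where it took off. Each bounce starts exactly on $M$, so there is also no normal coordinate to keep under control over time.

Section 2 states the theorem with explicit quantifiers and proves it. We do not assume that $M$ is compact, that the initial point is generic, or that the sign of $f$ alternates. Section 3 checks the result against an exact formula in Cooper's example. We do not treat the separate result of [C18] on noisy descent for $f^2$.

**1.1. Acknowledgements.** The phenomenon, the function $K$, and the idea that opposite steps cancel up to a tangential remainder are due to [C18]. Stating the second phase as convergence to a flow on the time scale $\tau^{-2}$ follows [ALP22]. The term $(\nabla^2f)\nabla f$ is also the source of implicit gradient regularization for smooth losses [BD21]. Studying an orbit through its returns to a hypersurface is Poincaré's device, and the last part of our proof is the standard error estimate for Euler's method.

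## 2. Discrete gradient descent on $L_1=|f|$: one bounce at a time

Let $f:\mathbb R^n\to\mathbb R$ be smooth with $0$ a regular value, and put $M=f^{-1}(0)$ and $K=|\nabla f|^2$. Discrete gradient descent on $L_1$ is the iteration

$$p_{t+1}=p_t-\tau\sigma_t\nabla f(p_t),\qquad \sigma_t=\operatorname{sgn}f(p_t).\tag{2.1}$$

If $p_t\in M$, where $L_1$ has no gradient, we allow either choice $\sigma_t=\pm1$. We extend the sequence to a *path*, defined for real times $u\geq0$ by

$$p(u)=p_t+(u-t)(p_{t+1}-p_t),\qquad t\le u\le t+1.$$

The gradient of $K|_M$ is the tangential part of $\nabla K$,

$$\nabla_MK=\nabla K-\frac{\langle\nabla K,\nabla f\rangle}{K}\,\nabla f .$$

This formula is smooth near $M$, so $\nabla_MK$ is bounded and Lipschitz on compact subsets of $M$. For $m\in M$, let $\gamma_m$ be the curve in $M$ with $\gamma_m'=-\nabla_MK(\gamma_m)$ and $\gamma_m(0)=m$. We have $\int_0^\theta|\gamma_m'|^2=K(m)-K(\gamma_m(\theta))\le K(m)$, and hence

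$$|\gamma_m(\theta)-m|\le\sqrt{\theta K(m)}.\tag{2.2}$$

Since $M$ is closed, $\gamma_m$ therefore exists for all $\theta\ge0$.

**Theorem 1.** *Let $f$ be smooth with $0$ a regular value. Fix a compact set $D\subset\mathbb R^n$ and numbers $A,T>0$, and let $\tau>0$ be sufficiently small. Suppose that some iterate of (2.1), which we renumber $p_0$, lies within $A\tau|\nabla f(m)|$ of a point $m\in M\cap D$.*

(i) **Oscillation.** *The path meets $M$ by time $A+1$. Whenever it meets $M$ at a time $a$ with $p_{\lfloor a\rfloor}\in D$, there is a next meeting time $b$, and $\lfloor a\rfloor+1<b<\lfloor a\rfloor+3$. On $[a,b]$ the path stays within $O(\tau)$ of $p(a)$. Unless $a$ is an integer, $f(p(u))$ changes sign at $u=a$.*

(ii) **Gradient descent along $M$.** *For such $a$ and $b$, the points $q=p(a)$ and $q'=p(b)$ of $M$ satisfy*

$$q'=q-h\big(\nabla_MK(q)+O(\tau)\big),\qquad h=\frac{\tau^2}{4}(b-a).\tag{2.3}$$

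(iii) **The long time scale.** *For $0\le t\le T/\tau^2$, whether or not the iterates remain in $D$,*

$$p_t=\gamma_m(\tau^2t/4)+O(\tau).$$

*The threshold for $\tau$ and the implied constants depend only on $f,D,A$, and in* (iii) *also on $T$.*

**Proof.** (i) Suppose that an iterate $p_t$ is within $O(\tau)$ of $D$ and of a point $q\in M$. Since $\nabla f$ is bounded on bounded sets, the next $\lceil A\rceil+3$ steps have length $O(\tau)$, and along them $\nabla f=\nabla f(q)+O(\tau)$. Also $K(q)$ is bounded below, because $K>0$ on the closed set $M$. So along any one of these steps, say from $p_j$ to $p_{j+1}$,

$$\frac{d}{du}f(p(u))=-\tau\sigma_j\langle\nabla f(p(u)),\nabla f(p_j)\rangle=-\sigma_j\,\tau K(q)\,(1+O(\tau)).\tag{2.4}$$

In particular, starting from any of these iterates that is off $M$, the value of $|f|$ falls at rate $\tau K(q)(1+O(\tau))$ until the path meets $M$.

First take $t=0$ and $q=m$. Since $|f(p_0)|\le A\tau K(m)(1+O(\tau))$, the path meets $M$ by time $A+1$.

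Next take $t=\lfloor a\rfloor$ and $q=p(a)$. Let $\alpha=t+1-a\in(0,1]$ be the time left in the current step. Changing the signs of $f$ and of all the $\sigma_j$ does not affect the path, $M$ or $K$, so we may assume $\sigma_t=-1$. By (2.4), $f$ increases strictly during this step, and it reaches the positive value $\alpha\tau K(q)(1+O(\tau))$ at $p_{t+1}$. It then falls at the same rate, up to a factor $1+O(\tau)$. So it next vanishes at time

$$b=t+1+\beta,\qquad\text{where }\ \beta=\alpha(1+O(\tau))\in(0,2).\tag{2.5}$$

This proves (i).

(ii) We add up the two legs of the bounce:

$$q'-q=\alpha\tau\nabla f(p_t)-\beta\tau\nabla f(p_{t+1})+O(\alpha\tau^3).\tag{2.6}$$

If $\beta\le1$, this holds with no error term. If $\beta>1$, the velocity changes by $O(\tau^2)$ at $p_{t+2}$, since $\sigma_{t+2}=\sigma_{t+1}$. The time then remaining is $\beta-1\le\beta-\alpha=O(\alpha\tau)$, which gives the stated error.

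Since $p_{t+1}=p_t+\tau\nabla f(p_t)$ and $(\nabla^2f)\nabla f=\frac12\nabla K$, Taylor's theorem gives

$$\nabla f(p_{t+1})=\nabla f(p_t)+\frac\tau2\nabla K(q)+O(\tau^2).$$

By (2.5), the number $h=\tau^2(\alpha+\beta)/4$ is comparable to $\alpha\tau^2$, and

$$\beta\tau^2/2=h(1+O(\tau)),\qquad(\alpha-\beta)\tau=O(h).$$

Substituting into (2.6), and using $\nabla f(p_t)=\nabla f(q)+O(\tau)$, we obtain

$$q'-q=(\alpha-\beta)\tau\,\nabla f(q)-h\nabla K(q)+O(\tau h).\tag{2.7}$$

The first term is normal to $M$ at $q$, so the tangential part of $q'-q$ is $-h\nabla_MK(q)+O(\tau h)$. Equation (2.7) also shows that $q'-q=O(h)$, so

$$0=f(q')-f(q)=\langle\nabla f(q),q'-q\rangle+O(h^2).$$

Thus the normal part of $q'-q$ is $O(h^2)=O(\tau h)$. This proves (ii).

(iii) Equation (2.3) is Euler's method for $\gamma=\gamma_m$, and it remains to sum the errors. By (2.2), there is a compact set $D'\supset D$, depending only on $f,D,T$, that contains every point within distance $1$ of $\gamma([0,T])$. We use (i) and (ii) with $D'$ in place of $D$. Write $a_0<a_1<\cdots$ for the successive meeting times, and put

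$$q_k=p(a_k),\qquad\theta_k=\tau^2a_k/4,\qquad h_k=\theta_{k+1}-\theta_k,\qquad e_k=|q_k-\gamma(\theta_k)|.$$

Up to time $a_0$ the path is within $O(\tau)$ of $m$. So it lies in $D'$ and satisfies (iii) there, and $e_0=O(\tau)$.

Suppose that $a_k\le T/\tau^2$ and that the path lies in $D'$ up to time $a_k$. For $j<k$, subtract

$$\gamma(\theta_{j+1})=\gamma(\theta_j)-h_j\nabla_MK(\gamma(\theta_j))+O(h_j^2)$$

from (2.3). Since $\nabla_MK$ is Lipschitz on $M\cap D'$, we get $e_{j+1}+\tau\le(1+Ch_j)(e_j+\tau)$, with $C$ independent of $j$, $k$ and $\tau$. Hence

$$e_k\le\exp(CT)\,(e_0+\tau)=O(\tau).$$

By (i), $a_{k+1}$ exists, and for $a_k\le u\le a_{k+1}$ we have

$$p(u)=q_k+O(\tau)=\gamma(\tau^2u/4)+O(\tau),$$

with constants independent of $k$. For small $\tau$ the path therefore lies in $D'$ up to time $a_{k+1}$, and the induction continues. The integers $\lfloor a_k\rfloor$ increase strictly, so we reach every time up to $T/\tau^2$. $\square$

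This phase has no counterpart in continuous descent. Along a gradient flow line of $L_1$, the value of $|f|$ falls at rate $|\nabla f|$ per unit length, so the flow line from $p_0$ ends on $M$ within $O(\tau)$ of $m$. By (iii), the discrete process goes on to travel a distance of order $1$ whenever $\nabla_MK(m)\ne0$.

The smallness of $\tau$, which is implicit in the approximations of [C18], is necessary. For $f=x^2+y^2-1$ and $\tau>1$, every sequence starting outside the unit circle satisfies $p_{t+1}=(1-2\tau)p_t$ and diverges.

Like any gradient descent, the second phase can stall at a critical point that is not a minimum, or run off to infinity. When both are excluded, it approximately minimizes $K$, with no restriction on the time horizon.

**Corollary 2.** *Let $c_0<c_1$, and suppose that $W=\{q\in M:K(q)\le c_1\}$ is compact. Suppose also that every critical point of $K|_M$ in $W$ lies in the set $M'$ of global minima of $K|_M$. Fix $A,\epsilon>0$ and let $\tau$ be sufficiently small. If $p_0$ is within $A\tau|\nabla f(m)|$ of a point $m\in M$ with $K(m)\le c_0$, then $p_t$ is within $\epsilon$ of $M'$ for all large $t$.*

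**Proof.** Let $D$ be the closed $1$-neighborhood of $W$, and let $K_*=\min_MK$. Choose $\delta>0$ so that $K_*+2\delta\le c_1$ and every point of $M$ with $K\le K_*+2\delta$ is within $\epsilon/2$ of $M'$. As long as the path stays in $D$, (2.3) gives

$$K(q_{k+1})=K(q_k)-h_k\big(|\nabla_MK(q_k)|^2+O(\tau)\big).$$

On the compact set $W\cap\{K\ge K_*+\delta\}$ we have $|\nabla_MK|^2\ge2\eta$ for some $\eta>0$. So for small $\tau$, a bounce from this set lowers $K$ by at least $\eta h_k$, while a bounce from the rest of $W$ ends with $K\le K_*+2\delta$.

The point $q_0=m+O(\tau)$ lies in $W$. By induction so does every $q_k$, and the path, being within $O(\tau)$ of these points, stays in $D$. Since $\sum h_k=\infty$, some $q_k$ has $K<K_*+\delta$. All later ones then have $K\le K_*+2\delta$, so from that time on the path is within $\epsilon/2+O(\tau)$ of $M'$. $\square$

## 3. The second phase for $L_1=|xy-4|$: an example

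We return to the example $f=xy-4$ of [C18], for which $K=x^2+y^2$. The function $w=x^2-y^2$ is a coordinate on each branch of the hyperbola $M$. Its use in such examples is well known; see for instance [J26, Example 1.1].

**3.1. Continuous descent.** We have $\langle\nabla w,\nabla f\rangle=0$, so gradient flow on $L_1$ preserves $w$. A flow line that reaches $M$ ends at a point with its initial value of $w$.

**3.2. Discrete descent.** The sublevel sets of $K|_M$ are compact, and its only critical points are the minima $\pm(2,2)$. So Corollary 2 applies for every $c_0$. For small $\tau$, a sequence that comes within $O(\tau)$ of a given bounded part of $M$ eventually stays near $(2,2)$ or $(-2,-2)$.

We can also check the speed. Since $\nabla w$ is tangent to $M$, along $\gamma_m$ we have $w'=-\langle\nabla w,\nabla K\rangle=-4w$. Theorem 1 therefore gives

$$w(p_t)=e^{-\tau^2t}\,w(p_0)+O(\tau),\qquad t\le T/\tau^2.$$

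On the other hand, a step of (2.1) sends $(x,y)$ to $(x-\tau\sigma y,\ y-\tau\sigma x)$. For either sign $\sigma$ this multiplies $w$ by $1-\tau^2$, so exactly

$$w(p_t)=(1-\tau^2)^t\,w(p_0).$$

The two formulas agree.

## 4. Discussion

By (2.3), two steps of descent on $L_1$ amount to a step of size $\tau^2/2$ for $K|_M$, and Section 3 confirms this constant. The statement of Theorem 1 in [C18] names no step size, but the computation there ends with $\tau^2$. The extra factor arises when the amplitude $\tau|\nabla f|$ of the oscillation is moved inside the tangential gradient. Leaving it outside gives $\tau^2|\nabla f|\,\nabla_M|\nabla f|=\frac{\tau^2}{2}\nabla_MK$.

Our proof uses only three continuous derivatives of $f$. It does rely on $M$ being a hypersurface, since that is what forces the path to meet $M$. For minima of higher codimension, which lie outside Cooper's theorem, the path need not meet $M$ at all, and the argument does not replace that of [ALP22].
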